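\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{A Sharp Restricted Isometry Threshold for Regularizers without Spurious Stationary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Regularizers without Spurious Stationary Points}
\institute{}
\maketitle

\begin{abstract}
Learned descent methods for image reconstruction provably reach stationary points of a nonconvex model, but these points may be far from the true image. We determine when the regularizer can be chosen to exclude this in linear least squares problems. Let $\Sc$ be a compact set of images. Consider operators that do not shrink the difference between a point of $\Sc$ and an average of $j$ points of $\Sc$, and that stretch squared distances in $\Sc$ by at most $\kappa$. From $\Sc$, a bound on the operator norm and a scale parameter, we construct one smooth regularizer for all such operators. If $\kappa<j+1$, the true image is the only stationary point for exact data, and safeguarded residual gradient descent converges to it from every initialization. Both conclusions are stable under noise up to a level set by the scale parameter. If $\kappa>j+1$, there is a finite $\Sc$ on which every lower semicontinuous, coercive regularizer has a spurious local minimizer for one of these operators. For Gaussian sensing, slightly more than twice the squared Gaussian width of the secants is a sufficient number of measurements. The regularizer is evaluated by a convex quadratic program when $\Sc$ is a finite training set, but may be costly to evaluate in general.
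\end{abstract}

\section{Introduction}
\label{sec:intro}
Regularizers learned from data are now widely used in image reconstruction. They describe images better than handcrafted penalties, and they keep the interpretation of the reconstruction as the solution of a variational problem. The price is that this problem is usually nonconvex.

Learned optimization algorithms address the resulting convergence issue. Zhang, Ye, Liu and Chen \cite{ZYLC} learn a regularizer $\|g(x)\|_{2,1}$ with a smooth nonlinear feature map $g$. They minimize the objective by a safeguarded residual gradient descent method (Res-GD), and prove that it finds an $\epsilon$-KKT point in $O(\epsilon^{-3})$ iterations. Each iteration becomes one phase of a network, which they apply to compressive sensing.

Such a guarantee does not say that the output resembles the image that was measured. The difficulty is not only one of training. Even if the set of images is known exactly, the natural penalty, the squared distance to that set, can have spurious local minimizers for every choice of its weight. This happens already for two images whose distance the operator preserves exactly (Remark \ref{rem:dist}). It is therefore unclear whether a regularizer for which convergence implies recovery exists at all.

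We answer this question for arbitrary compact sets of images and linear least squares data terms. Our results are as follows. (i) For every such set we construct a regularizer in the class of \cite{ZYLC} which depends on the operator only through a bound on its norm. Under a restricted isometry condition of order $j$ with constant $\kappa<j+1$, every $\epsilon$-KKT point has error $O(\epsilon+\text{noise})$, provided that $\epsilon$ and the noise are small relative to a free scale parameter. Res-GD then reaches any accuracy above this noise floor in a number of phases logarithmic in that accuracy. The constants do not depend on the dimension or on the geometry of the set. (ii) The threshold $j+1$ is sharp for every $j$: above it there is a set on which no lower semicontinuous, coercive regularizer works for all the operators. (iii) The underlying potential solves a convex training problem over a class of weakly convex functions. A similar error bound, up to the denoising scale, holds for the regularizer defined by the optimal Gaussian denoiser.

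Section \ref{sec:related} discusses earlier work. Section \ref{sec:main} contains the construction, its analysis, the matching obstruction and the connection with training. Section \ref{sec:applications} gives applications to compressive sensing, and Section \ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}
We consider the model
\begin{equation}\label{eq:F}
\min_{x\in\R^n}\ F(x):=f(x)+r(x),\qquad f(x)=\tfrac12\|\Phi x-z\|^2,
\end{equation}
where $\Phi\in\R^{n'\times n}$ and $z=\Phi s_*+e$. The image $s_*$ belongs to a set $\Sc$, and $e$ is an arbitrary error vector. For learned nonconvex $r$, existing theory covers convergence of algorithms to stationary points \cite{ZYLC,LDA,Xu}, and the behavior of global minimizers or critical points as the noise vanishes \cite{NETT,SBMS}. Weakly convex learned regularizers are studied in \cite{GNU,SBMS}. These results do not locate all stationary points of an undersampled problem near $s_*$. Recovery guarantees for specific models and algorithms fall into three groups.

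The first group uses convex regularizers. Their performance is governed by the size of their descent cones \cite{CRPW}, and the choice of a best convex regularizer is studied in \cite{TGV}.

The second group treats general nonconvex sets by projected gradient descent with a long step \cite{Blumensath,ORS,RLB,TAG}. This method converges if the squared distortion of $\Phi$ on $\Sc$ is below $2$ \cite{RLB}. For Gaussian matrices, Oymak, Recht and Soltanolkotabi \cite{ORS} prove convergence with about $32$ times the squared Gaussian width many measurements. These are results about a particular iteration. The constrained objective may still have many local minimizers; for finite $\Sc$, every point of $\Sc$ is one.

The third group analyzes nonconvex landscapes for special structures, such as sparse vectors \cite{LW,CGO}, low-rank matrices \cite{OCAL,MZ} and generative networks with random weights \cite{HV}. The closest work to ours is that of Carlsson, Gerosa and Olsson \cite{CGO}. They use the quadratic envelope of the indicator of the sparse vectors. For matrices with normalized columns and lower restricted eigenvalue above $1/2$, they prove uniqueness of the local minimizer under further conditions on the matrix and on the nonzero entries. Our potential is a smoothed version of the same envelope for an arbitrary set, that is, a Lasry--Lions regularization \cite{LL} of its indicator.

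We also use three ideas from elsewhere. Penalizing the variance of a mixture, and moving the mixture toward one point, is the mechanism of $Q$-aggregation \cite{DRZ}. Lemma \ref{lem:sampling} is Maurey's sampling argument, in the form used for restricted eigenvalues by Oliveira \cite{Oliveira}. Tailoring a quadratic loss to a given proximal map, as in Theorem \ref{thm:sharp}, is related to the lower bounds of Liu and Barber \cite{LB} for thresholding operators. To our knowledge, the landscape theorem for arbitrary sets and the sharp threshold over all regularizers are new.

\section{A Regularizer without Spurious Stationary Points}
\label{sec:main}
Throughout, $\Sc\subset\R^n$ is nonempty and compact, and $\|\cdot\|$ is the Euclidean or the spectral norm. For a Borel probability measure $\pi$ on $\Sc$, write
\[
\bar\pi=\E_\pi s,\qquad \Var(\pi)=\E_\pi\|s-\bar\pi\|^2 .
\]

\subsection{Construction of the Regularizer}
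Fix $\Lambda\ge1$ and $\eta>0$. We approximate $x$ by a mixture of images and charge for the spread of the mixture:
\begin{equation}\label{eq:p}
p(x)=\min_{\pi}\Big\{\frac14\Var(\pi)+\frac{\Lambda^2}{2}\|x-\bar\pi\|^2\Big\}.
\end{equation}
The feature map and the regularizer are
\begin{equation}\label{eq:g}
g(x)=\sqrt{\eta^2+2\eta\,p(x)},\qquad r(x)=|g(x)|=g(x).
\end{equation}
Thus $r$ is a $(2,1)$-norm with one group and one channel. The square root makes $\nabla g$ bounded, as \cite{ZYLC} requires. As $\eta\to\infty$, the function $r-\eta$ tends to $p$.

\begin{lemma}\label{lem:smooth}
The minimum in \eqref{eq:p} is attained, and all minimizers have the same mean $y(x)$. The function $p$ is nonnegative, coercive and zero on $\Sc$. Its gradient $\nabla p(x)=\Lambda^2(x-y(x))$ is $\Lambda^2$-Lipschitz. Moreover, $\|\nabla g\|\le\Lambda\sqrt\eta$, and $\nabla g$ is $2\Lambda^2$-Lipschitz.
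\end{lemma}

\begin{proof}
The pairs $(y,q)=(\bar\pi,\E_\pi\|s\|^2)$ form the compact convex set $\conv\{(s,\|s\|^2):s\in\Sc\}$. In these variables the objective in \eqref{eq:p} is
\[
\tfrac14(q-\|y\|^2)+\tfrac{\Lambda^2}{2}\|x-y\|^2 .
\]
Put $\theta=1-1/(2\Lambda^2)\in[1/2,1)$. The objective is linear and increasing in $q$, and its gradient in $y$ is $\Lambda^2(\theta y-x)$. It is therefore strongly convex in $y$ and has a unique minimizer $(y,q)$. Danskin's theorem gives the formula for $\nabla p$. The stated properties of the values of $p$ follow from
\[
\tfrac{\Lambda^2}{2}\dist(x,\conv\Sc)^2\le p(x)\le\tfrac{\Lambda^2}{2}\dist(x,\Sc)^2 .
\]

Let $(y_i,q_i)$ be the minimizer for $x_i$, $i=1,2$. Optimality gives
\[
\Lambda^2\langle\theta y_1-x_1,y_2-y_1\rangle+\tfrac14(q_2-q_1)\ge0 .
\]
Adding the inequality with the indices exchanged, we get
\begin{equation}\label{eq:coco}
\theta\|y_1-y_2\|^2\le\langle x_1-x_2,y_1-y_2\rangle .
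\end{equation}
Since $2\theta\ge1$, expanding the square shows $\|(x_1-y_1)-(x_2-y_2)\|\le\|x_1-x_2\|$. Hence $\nabla p$ is $\Lambda^2$-Lipschitz.

Finally, $\nabla g=(\eta/g)\nabla p$ and $\|\nabla p\|^2\le2\Lambda^2p$, so $\|\nabla g\|^2\le\Lambda^2\eta$. The map $\nabla g$ is locally Lipschitz. Almost everywhere its Jacobian is $(\eta/g)\nabla^2p-\nabla g\nabla g^\top/g$, which has norm at most $2\Lambda^2$ because $g\ge\eta$. \qed
\end{proof}

Consequently, the model \eqref{eq:F} with \eqref{eq:g} satisfies all four standing assumptions of \cite{ZYLC}.

\begin{remark}\label{rem:dist}
The mixtures in \eqref{eq:p} are essential. Let $\Sc=\{0,s\}$ with $s\ne0$, and let $z=\Phi s$. Suppose that $\|\Phi s\|=\|s\|$ and $\Phi\Phi^\top=\Lambda^2I$ with $\Lambda^2\ge2$. For any $\lambda>0$, the minimizer of $f+\frac\lambda2\|\cdot\|^2$ is $x=\Phi^\top\Phi s/(\Lambda^2+\lambda)$. It satisfies $\langle x,s\rangle<\|s\|^2/2$, so it is strictly closer to $0$ than to $s$. It is therefore a spurious local minimizer of $f+\frac\lambda2\dist(\cdot,\Sc)^2$.
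\end{remark}

\subsection{The Residual Gradient Descent Algorithm}
Algorithm \ref{alg} is the method of \cite{ZYLC}. It works with $F_\eta=f+r_\eta$, where the Nesterov smoothing $r_\eta$ equals $g^2/(2\eta)$ if $|g|\le\eta$ and $|g|-\eta/2$ otherwise. We use the same $\eta$ as in \eqref{eq:g}. Since $g\ge\eta$, we have $F_\eta=F-\eta/2$.

\begin{algorithm}[t]
\caption{Residual Gradient Descent (Res-GD) \cite{ZYLC}}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0\in\R^n$ and step sizes $\alpha_k,\gamma_k$.
\FOR{$k=0,1,2,\dots$}
\STATE $b^k\gets x^k-\alpha_k\nabla f(x^k)$.
\STATE $u^{k+1}\gets b^k-\gamma_k\nabla r_\eta(b^k)$ and $v^{k+1}\gets b^k-\alpha_k\nabla r_\eta(x^k)$.
\STATE $x^{k+1}\gets u^{k+1}$ if $F_\eta(u^{k+1})\le F_\eta(v^{k+1})$, and $x^{k+1}\gets v^{k+1}$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For one group and one channel, the optimality notion of \cite{ZYLC} reads as follows.

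\begin{definition}\label{def:kkt}
A point $x$ is an $\epsilon$-KKT point of \eqref{eq:F} if there are $\mu,\lambda\ge0$ and $t\ge|g(x)|$ such that $2\mu t+\lambda=1$, $\lambda t=0$, and
\[
\|\nabla f(x)+2\mu g(x)\nabla g(x)\|\le\epsilon,\qquad \mu\,(t^2-g(x)^2)\le\epsilon .
\]
\end{definition}

Taking $t=g(x)$ shows that every $x$ with $\|\nabla F(x)\|\le\epsilon$ is an $\epsilon$-KKT point.

\subsection{Recovery and Complexity Analysis}

\begin{definition}\label{def:ri}
Let $j\ge1$ be an integer and $\kappa\ge1$. The operator $\Phi$ satisfies $\mathrm{RI}(j,\kappa)$ on $\Sc$ if, for all $s_0,\dots,s_j\in\Sc$, not necessarily distinct,
\[
\Big\|\Phi\Big(\frac1j\sum_{i=1}^js_i-s_0\Big)\Big\|^2\ge\Big\|\frac1j\sum_{i=1}^js_i-s_0\Big\|^2,
\qquad
\|\Phi(s_1-s_0)\|^2\le\kappa\|s_1-s_0\|^2 .
\]
\end{definition}

The lower constant is normalized to one. Rescaling $\Phi$ and $z$ to achieve this amounts to putting a weight in front of $r$. For $j=1$ the condition involves only pairwise distances in $\Sc$, and $\kappa<2$ corresponds to a restricted isometry constant below $1/3$. The analysis uses the following two assumptions.

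\begin{assumption}[B1]
$\|\Phi\|\le\Lambda$, and $z=\Phi s_*+e$ with $s_*\in\Sc$.
\end{assumption}

\begin{assumption}[B2]
There is $\delta\in(0,1]$ such that every probability measure $\pi$ on $\Sc$ satisfies
\begin{equation}\label{eq:B2}
\|\bar\pi-s_*\|^2\le(1-\delta)\Var(\pi)+\|\Phi(\bar\pi-s_*)\|^2 .
\end{equation}
\end{assumption}

\begin{lemma}\label{lem:sampling}
If $\Phi$ satisfies $\mathrm{RI}(j,\kappa)$ on $\Sc$ with $\kappa<j+1$, then (B2) holds for every $s_*\in\Sc$, with $\delta=(j+1-\kappa)/j$.
\end{lemma}

\begin{proof}
Let $h=\bar\pi-s_*$ and $V=\Var(\pi)$. For independent $s,s'\sim\pi$,
\[
\E\|\Phi(s-\bar\pi)\|^2=\tfrac12\E\|\Phi(s-s')\|^2\le\tfrac\kappa2\E\|s-s'\|^2=\kappa V .
\]
Draw $s_1,\dots,s_j$ independently from $\pi$ and put $\hat h=\frac1j\sum_is_i-s_*$. Then
\[
\|h\|^2+V/j=\E\|\hat h\|^2\le\E\|\Phi\hat h\|^2\le\|\Phi h\|^2+\kappa V/j .
\]
This is \eqref{eq:B2}, since $(\kappa-1)/j=1-\delta$. \qed
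\end{proof}

The next lemma is the main step. For exact data it shows that the objective decreases along the segment from any point to $s_*$, although $p$ does not depend on $s_*$. In particular, $f+p$ is then quasar-convex in the sense of \cite{HSS}.

\begin{lemma}\label{lem:key}
Assume (B1) and (B2). Let $x\in\R^n$, $\omega\in(0,1]$ and $G=f(x)+\omega p(x)$. Then
\begin{align}
\langle\nabla f(x)+\omega\nabla p(x),\,x-s_*\rangle&\ge\delta G-\tfrac12\|e\|^2,\label{eq:star}\\
\|x-s_*\|^2&\le16\big(f(x)+p(x)\big)+8\|e\|^2 .\label{eq:growth}
\end{align}
If $G\ge\|e\|^2/\delta$, then also
\begin{equation}\label{eq:PL}
\|\nabla f(x)+\omega\nabla p(x)\|^2\ge\frac{\delta^2}{100}\,\omega G .
\end{equation}
\end{lemma}

\begin{proof}
Let $\pi$ attain the minimum in \eqref{eq:p}, and set
\[
V=\Var(\pi),\qquad d=x-\bar\pi,\qquad h=\bar\pi-s_*,\qquad w=x-s_*=d+h .
\]
For $\tau\in[0,1]$, mix $\pi$ with the point mass at $s_*$, giving the latter weight $\tau$. The mixture has mean $\bar\pi-\tau h$ and variance $(1-\tau)V+\tau(1-\tau)\|h\|^2$. Its objective value in \eqref{eq:p} is smallest at $\tau=0$, so the right derivative there is nonnegative:
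\[
\tfrac14(\|h\|^2-V)+\Lambda^2\langle d,h\rangle\ge0 .
\]
By (B2), $V-\|h\|^2\ge\delta V-\|\Phi h\|^2$. By (B1),
\begin{equation}\label{eq:Phih}
\|\Phi h\|^2\le2\|\Phi w\|^2+2\Lambda^2\|d\|^2 .
\end{equation}
Combining these three inequalities gives
\begin{align*}
\langle\nabla p(x),w\rangle=\Lambda^2\|d\|^2+\Lambda^2\langle d,h\rangle
&\ge\tfrac{\Lambda^2}{2}\|d\|^2+\tfrac\delta4V-\tfrac12\|\Phi w\|^2\\
&\ge\delta p(x)-\tfrac12\|\Phi w\|^2 .
\end{align*}
Since $\Phi x-z=\Phi w-e$, we also have the identity
\begin{equation}\label{eq:fid}
\langle\nabla f(x),w\rangle=f(x)+\tfrac12\|\Phi w\|^2-\tfrac12\|e\|^2 .
\end{equation}
As $\omega,\delta\le1$, the last two displays imply \eqref{eq:star}.

Next, (B2) and \eqref{eq:Phih} give
\[
\|h\|^2\le V+2\Lambda^2\|d\|^2+2\|\Phi w\|^2=4p(x)+2\|\Phi w\|^2 .
\]
Moreover, $\|d\|^2\le2p(x)$ and $\|\Phi w\|^2\le4f(x)+2\|e\|^2$. Hence
\[
\|w\|^2\le2\|h\|^2+2\|d\|^2\le12p(x)+16f(x)+8\|e\|^2,
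\]
which implies \eqref{eq:growth}.

For \eqref{eq:PL} we may assume $G>0$. If $\|e\|^2\le\delta G$, the right side of \eqref{eq:star} is at least $\delta G/2$, and \eqref{eq:growth} gives $\|w\|^2\le24G/\omega$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:PL} is at least $\delta^2\omega G/96$. \qed
\end{proof}

We can now state the recovery theorem. Write $\Psi=F-\eta\ge0$ and $\Psi_k=\Psi(x^k)$, and let $\log_+t=\log\max\{1,t\}$.

\begin{theorem}\label{thm:main}
Let $r$ be given by \eqref{eq:p}--\eqref{eq:g}, and assume (B1) and (B2). The latter holds with $\delta=(j+1-\kappa)/j$ whenever $\Phi$ satisfies $\mathrm{RI}(j,\kappa)$ with $\kappa<j+1$. Let $\zeta$ satisfy
\[
\|e\|/\sqrt\delta\le\zeta\le\sqrt\eta/4 .
\]
\begin{enumerate}
\item If $0\le\epsilon\le\min\{\delta\zeta/10,\eta/2\}$, then every $\epsilon$-KKT point $x$ of \eqref{eq:F} satisfies $\|x-s_*\|\le11\zeta$.
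\item Run Algorithm \ref{alg} from any $x^0$, with $0<\alpha\le\alpha_k\le1/(3\Lambda^2)$ and arbitrary $\gamma_k$. If $\zeta>0$, then $\|x^k-s_*\|\le7\zeta$ for all
\begin{equation}\label{eq:depth}
k\ge\frac{400}{\alpha\delta^2}\Big(\frac{\Psi_0}{\eta}+\log_+\frac{\Psi_0}{\zeta^2}\Big).
\end{equation}
\item If $e=0$, then $s_*$ is the only stationary point of $F$, and the iterates in statement 2 converge to it.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{1.} Take $(t,\mu,\lambda)$ from Definition \ref{def:kkt}, and evaluate all functions at $x$. Since $t\ge g\ge\eta>0$, we have $\lambda=0$ and $\mu=1/(2t)$. Put $\omega=\eta/t\in(0,1]$. Because $g\nabla g=\eta\nabla p$, the first inequality in the definition says $\|\nabla f+\omega\nabla p\|\le\epsilon$. The second gives $(t-g)/2\le\epsilon$, so $t\le g+\eta\le2g$.

Let $G=f+\omega p$. By Lemma \ref{lem:key}, either $G<\|e\|^2/\delta\le\zeta^2$ or $\omega G\le100\epsilon^2/\delta^2\le\zeta^2$. In both cases,
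\begin{equation}\label{eq:small}
\omega^2(f+p)\le\omega G\le\zeta^2\le\eta/16 .
\end{equation}
From $t\le2g$ we get $\omega^2\ge\eta/(4\eta+8p)$. Inserting this into \eqref{eq:small} yields $4p\le\eta+2p$, that is, $p\le\eta/2$. Therefore $t\le(\sqrt2+1)\eta$ and $\omega\ge2/5$. Now \eqref{eq:small} gives $f+p\le25\zeta^2/4$, and \eqref{eq:growth} gives $\|x-s_*\|^2\le108\zeta^2$.

\textit{2.} The gradient of $\Psi$ is $3\Lambda^2$-Lipschitz, and $v^{k+1}=x^k-\alpha_k\nabla\Psi(x^k)$. The selection rule and the descent lemma give
\begin{equation}\label{eq:descent}
\Psi_{k+1}\le\Psi(v^{k+1})\le\Psi_k-\tfrac\alpha2\|\nabla\Psi(x^k)\|^2 .
\end{equation}
At any point, $\nabla\Psi=\nabla f+\omega\nabla p$ with $\omega=\eta/g\ge\eta/(\eta+\Psi)$. Also $g-\eta=2\eta p/(g+\eta)\le2\omega p$, so $G=f+\omega p\ge\Psi/2$. Wherever $\Psi>2\zeta^2$, inequality \eqref{eq:PL} thus applies and gives
\[
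\|\nabla\Psi\|^2\ge\frac{\delta^2}{200}\cdot\frac{\eta\Psi}{\eta+\Psi}.
\]
Suppose $\Psi_k>2\zeta^2$. By \eqref{eq:descent}, the same holds for all earlier iterates. The function $H(t)=t/\eta+\log t$ is concave, with $H'(t)=(\eta+t)/(\eta t)$. Hence, for $i<k$,
\[
H(\Psi_{i+1})\le H(\Psi_i)+H'(\Psi_i)(\Psi_{i+1}-\Psi_i)\le H(\Psi_i)-\frac{\alpha\delta^2}{400}.
\]
Summation gives $k\alpha\delta^2/400<\Psi_0/\eta+\log(\Psi_0/\zeta^2)$, so $k$ violates \eqref{eq:depth}.

Under \eqref{eq:depth} we therefore have $\Psi_k\le2\zeta^2\le\eta/8$. At $x^k$ this implies
\[
p=(g-\eta)\Big(1+\frac{g-\eta}{2\eta}\Big)\le\frac{17}{16}(g-\eta),
\]
and so $f+p\le17\zeta^2/8$. By \eqref{eq:growth}, $\|x^k-s_*\|^2\le42\zeta^2$.

\textit{3.} If $e=0$, then $\Psi(s_*)=0$, so $s_*$ is a global minimizer. Uniqueness of the stationary point is statement 1 with $\epsilon=\zeta=0$. Convergence is statement 2 with arbitrarily small $\zeta$. \qed
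\end{proof}

For exact data, $\alpha=1/(3\Lambda^2)$ and $\eta\ge\Psi_0$, Res-GD thus needs $O(\Lambda^2\delta^{-2}(1+\log_+(\Psi_0/\zeta^2)))$ phases to come within $7\zeta$ of the true image. This holds for all values of the learned residual step sizes $\gamma_k$. An image $x^\dagger$ outside $\Sc$ is handled by choosing a nearby $s_*\in\Sc$ and including $\Phi(x^\dagger-s_*)$ in $e$.

\subsection{Sharpness of the Threshold}
The condition $\mathrm{RI}(j,\kappa)$ makes $\Phi$ stably invertible on $\Sc$ for every $\kappa$. One might therefore expect a better regularizer to improve on $\kappa<j+1$. The next theorem rules this out, without any smoothness assumption on $r$.

\begin{theorem}\label{thm:sharp}
Let $j\ge1$ and $\kappa>j+1$. There are $n$ and a set $\Sc$ of $n+1$ unit vectors in $\R^n$ with the following property. For every lower semicontinuous $r:\R^n\to\R$ that is bounded below, there are $s_*\in\Sc$ and $\Phi\in\R^{(n-1)\times n}$ such that:
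\begin{enumerate}
\item $\Phi\Phi^\top=\kappa I$, and $\Phi$ satisfies $\mathrm{RI}(j,\kappa)$ on $\Sc$;
\item for the exact data $z=\Phi s_*$, either $F$ is not coercive, or it has a local minimizer at distance at least $1/2$ from $s_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{The set and the operators.} Since $\kappa>j+1$, we can choose $n\ge2$ with
\begin{equation}\label{eq:n}
\Big(1+\frac1n\Big)\frac{j}{j+1}<1-\frac1\kappa .
\end{equation}
Identify $\R^n$ isometrically with the vectors in $\R^{n+1}$ whose coordinates sum to zero. Let $\Sc$ consist of the vertices of the regular simplex,
\[
s_i=\sqrt{\tfrac{n+1}{n}}\Big(\mathbf e_i-\tfrac{1}{n+1}\mathbf 1\Big),\qquad i=0,\dots,n,
\]
where $\mathbf e_i$ are the coordinate vectors. Let $h$ be an average of $j$ points of $\Sc$ minus a point of $\Sc$. It has at most $j+1$ nonzero coordinates, and they sum to zero. By the Cauchy--Schwarz inequality, $h_i^2\le j(\|h\|^2-h_i^2)$ for each $i$. Thus
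\begin{equation}\label{eq:angle}
\langle h,s_i\rangle^2=\Big(1+\frac1n\Big)h_i^2\le\Big(1+\frac1n\Big)\frac{j}{j+1}\|h\|^2 .
\end{equation}

For $c$ near $0$, put $a_i(c)=(c-s_i)/\|c-s_i\|$, so that $a_i(0)=-s_i$. Let $U$ be an open ball about $0$, of radius at most $1/2$, contained in the interior of $\conv\Sc$. There are finitely many $h$ as above. By \eqref{eq:n} and \eqref{eq:angle}, we may therefore shrink $U$ so that
\[
\langle h,a_i(c)\rangle^2\le(1-1/\kappa)\|h\|^2
\]
for all these $h$, all $i$ and all $c\in U$. Let $\Phi_{i,c}$ be $\sqrt\kappa$ times a matrix whose rows form an orthonormal basis of $a_i(c)^\perp$. Then
\[
\|\Phi_{i,c}x\|^2=\kappa\big(\|x\|^2-\langle x,a_i(c)\rangle^2\big),
\]
so every $\Phi_{i,c}$ with $c\in U$ satisfies statement 1.

\textit{The local minimizer.} Put $W_c(x)=\frac\kappa2\|x-c\|^2+r(x)$. This function is lower semicontinuous and coercive, so it has a minimizer. Since $\Phi_{i,c}s_i=\Phi_{i,c}c$, the objective for the operator $\Phi_{i,c}$ and the image $s_i$ is
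\[
F_{i,c}(x)=W_c(x)-\tfrac\kappa2\langle x-c,a_i(c)\rangle^2 .
\]

Suppose first that for some $c\in U$ the function $W_c$ has a minimizer $\hat x\ne c$. The vectors $a_i(c)$ span $\R^n$. As $c$ is interior to the simplex, a linear combination of them with all coefficients positive vanishes. Hence $\langle\hat x-c,a_i(c)\rangle>0$ for some $i$. Consider the half-space
\[
\mathcal H=\{x:\langle x-c,a_i(c)\rangle\ge0\}.
\]
At every point $x$ of its boundary,
\[
F_{i,c}(x)=W_c(x)\ge W_c(\hat x)>F_{i,c}(\hat x).
\]
If $F_{i,c}$ is coercive, it attains its minimum over $\mathcal H$, necessarily at an interior point. This point is a local minimizer in $\R^n$. Its distance from $s_i$ is at least $\dist(s_i,\mathcal H)=\|c-s_i\|\ge1/2$.

Otherwise, $c$ minimizes $W_c$ for every $c\in U$. Then $|r(c)-r(c')|\le\frac\kappa2\|c-c'\|^2$ on $U$, so $r$ is constant there. On $U$ we then have $F_{0,0}(x)=\frac12\|\Phi_{0,0}x\|^2+r(0)$. Thus $0$ is a local minimizer, at distance $1$ from $s_0$. \qed
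\end{proof}

All these operators have norm $\sqrt\kappa$, and $r$ may depend on $\Sc$, $j$ and $\kappa$. Theorems \ref{thm:main} and \ref{thm:sharp} therefore concern the same information about the operator, and $j+1$ is the exact threshold. Coercivity of $F$ is one of the standing assumptions of \cite{ZYLC}.

\subsection{Learning the Regularizer}
For a finite training set $\Sc$, the proof of Lemma \ref{lem:smooth} shows that \eqref{eq:p} is a convex quadratic program over the probability simplex. We now relate the construction to two common ways of training a regularizer.

\subsubsection{Adversarial training.}
An adversarial regularizer \cite{LOS} is trained to be small on clean images and large on corrupted ones. We impose curvature bounds on it, as in \cite{GNU,SBMS}. Recall that $\theta=1-1/(2\Lambda^2)$. Let $\mathcal Q$ be the convex set of differentiable functions $q\ge0$ that vanish on $\Sc$ and for which
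\[
q+\frac{1}{4\theta}\|\cdot\|^2\qquad\text{and}\qquad\frac{\Lambda^2}{2}\|\cdot\|^2-q
\]
are convex. The following is the extremal property of the Lasry--Lions envelope in our setting.

\begin{proposition}\label{prop:extremal}
The potential $p$ belongs to $\mathcal Q$, and $q\le p$ for all $q\in\mathcal Q$. Hence $p$ is the unique maximizer of $\E_{x\sim\nu}\,q(x)$ over $\mathcal Q$, for every probability measure $\nu$ on $\R^n$ with full support and finite second moment.
\end{proposition}

\begin{proof}
By \eqref{eq:coco}, $0\le\langle x_1-x_2,y_1-y_2\rangle\le\|x_1-x_2\|^2/\theta$. Since $\Lambda^2(1-\theta)=1/2$, it follows that
\[
-\tfrac{1}{2\theta}\|x_1-x_2\|^2\le\langle\nabla p(x_1)-\nabla p(x_2),x_1-x_2\rangle\le\Lambda^2\|x_1-x_2\|^2 .
\]
Thus $p\in\mathcal Q$. Now let $q\in\mathcal Q$. Both $q$ and $\nabla q$ vanish on $\Sc$, so $q(x')\le\frac{\Lambda^2}{2}\|x'-s\|^2$ for all $x'\in\R^n$ and $s\in\Sc$. Let $\pi$ be optimal for $x$ in \eqref{eq:p}, with variance $V$. For $s\sim\pi$, the vector $X=x+\theta(s-\bar\pi)$ has mean $x$ and variance $\theta^2V$. Jensen's inequality gives
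\[
q(x)\le\E q(X)+\tfrac\theta4V\le\tfrac{\Lambda^2}{2}\big(\|x-\bar\pi\|^2+(1-\theta)^2V\big)+\tfrac\theta4V=p(x).
\]
Uniqueness of the maximizer follows from continuity and the full support of $\nu$. \qed
\end{proof}

\subsubsection{Training by denoising.}
Let $P$ be a probability measure on $\Sc$ and $\sigma>0$. The optimal least squares denoiser for Gaussian noise of variance $\sigma^2$ is $D(b)=\bar\pi_b$, where
\[
\pi_b(ds)\propto\exp\big(-\|b-s\|^2/(2\sigma^2)\big)P(ds).
\]
This denoiser is the proximal map of a regularizer that is generally nonconvex \cite{Gribonval}. The associated stationarity equation is $x=D(x-\nabla f(x))$. The proof below uses only this equation.

\begin{proposition}\label{prop:mmse}
Let $\Phi$ satisfy $\mathrm{RI}(j,\kappa)$ on $\Sc$ with $\delta=(j+1-\kappa)/j>0$, and let $z=\Phi s_*+e$ with $s_*\in\Sc$. Let $B$ be the closed ball of radius $\rho$ about $s_*$, and assume $P(B)>0$. Then every solution of $x=D(x-\nabla f(x))$ satisfies
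\[
\|x-s_*\|^2\le\frac{12\|e\|^2+16\sigma^2\log(1/P(B))}{\delta}+\frac{88\kappa\rho^2}{\delta^2}.
\]
\end{proposition}

\begin{proof}
Put $b=x-\nabla f(x)$, $V=\Var(\pi_b)$, $h=x-s_*$, $a=\|\Phi x-z\|$ and $\ell=\log(1/P(B))$. The relative entropy of $\pi_b$ with respect to $P$ is nonnegative, so
\[
\E_{\pi_b}\|b-s\|^2\le-2\sigma^2\log\E_P\exp\Big(-\frac{\|b-s\|^2}{2\sigma^2}\Big)\le\max_{s\in B\cap\Sc}\|b-s\|^2+2\sigma^2\ell .
\]
Subtract $\|b-s_*\|^2$ from both ends. As $\bar\pi_b=x$, the left end becomes $V-\|h\|^2+2\langle\nabla f(x),h\rangle$. By Lemma \ref{lem:sampling} and \eqref{eq:fid}, this is at least $\delta V+a^2-\|e\|^2$. Since $b-s_*=h-\Phi^\top(\Phi x-z)$, the right end becomes at most $\rho^2+2\rho\|h\|+2\sqrt\kappa\rho a+2\sigma^2\ell$. Using $2\sqrt\kappa\rho a\le a^2/2+2\kappa\rho^2$, we obtain
\[
\delta V+\tfrac12a^2\le\|e\|^2+(1+2\kappa)\rho^2+2\rho\|h\|+2\sigma^2\ell .
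\]
By \eqref{eq:B2}, $\|h\|^2\le V+2a^2+2\|e\|^2$. The left side is therefore at least $\delta\|h\|^2/4-\|e\|^2/2$. The claim follows from $2\rho\|h\|\le\delta\|h\|^2/8+8\rho^2/\delta$ and $1+2\kappa+8/\delta\le11\kappa/\delta$. \qed
\end{proof}

\section{Applications to Compressive Sensing}
\label{sec:applications}

\subsection{Gaussian Measurements}
For a nonempty $\mathcal T\subset\Sc$ and a standard Gaussian vector $\xi\in\R^n$, define
\[
Z(\xi)=\max\Big\{0,\ \sup_{s_*\in\mathcal T,\ s\in\Sc\setminus\{s_*\}}\frac{\langle\xi,s-s_*\rangle}{\|s-s_*\|}\Big\},\qquad \mathsf w=\E Z(\xi).
\]
The choice $\mathcal T=\{s_*\}$ concerns one image, and $\mathcal T=\Sc$ concerns all images at once.

We use two standard facts about an $n'\times n$ matrix $A$ with independent standard Gaussian entries. For a set $T$ of unit vectors and $t>0$, each of the following holds with probability at least $1-\exp(-t^2/2)$ \cite{Gordon,CRPW,DS}:
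\begin{equation}\label{eq:gordon}
\inf_{a\in T}\|Aa\|\ge\frac{n'}{\sqrt{n'+1}}-\E\sup_{a\in T}\langle\xi,a\rangle-t,
\qquad
\|A\|\le\sqrt n+\sqrt{n'}+t .
\end{equation}

\begin{corollary}\label{cor:gauss}
Let $0<\tau<1/4$, $1/\tau\le n'\le n$ and $n'\ge2\mathsf w^2/(1-4\tau)^2$. Set $\Phi=A/(\tau\sqrt{n'})$ and $\Lambda=3\tau^{-1}\sqrt{n/n'}$. With probability at least $1-2\exp(-\tau^2n'/2)$, we have $\|\Phi\|\le\Lambda$, and (B2) holds with $\delta=\tau$ for all $s_*\in\mathcal T$. On this event Theorem \ref{thm:main} applies to all these images.
\end{corollary}

\begin{proof}
Let $T$ be the set of directions $h/\|h\|$, where $h=\bar\pi-s_*$, $s_*\in\mathcal T$ and $\|h\|^2>(1-\tau)\Var(\pi)$. For all other pairs $(\pi,s_*)$, inequality \eqref{eq:B2} is immediate, so we may assume $T\ne\emptyset$. For the pairs defining $T$,
\[
\langle\xi,h\rangle\le Z(\xi)\,\E_\pi\|s-s_*\|\le Z(\xi)\sqrt{\Var(\pi)+\|h\|^2}\le\frac{\sqrt2\,Z(\xi)}{1-\tau}\|h\| .
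\]
Hence $\E\sup_{a\in T}\langle\xi,a\rangle\le\sqrt2\,\mathsf w/(1-\tau)\le(1-3\tau)\sqrt{n'}$. Also $n'/\sqrt{n'+1}\ge(1-\tau)\sqrt{n'}$. With $t=\tau\sqrt{n'}$, the first bound in \eqref{eq:gordon} gives $\|\Phi a\|\ge1$ on $T$, which proves (B2). The second gives $\|A\|\le3\sqrt n$. \qed
\end{proof}

For nonconvex sets, the guarantee for projected gradient descent in \cite[Theorem 2.2]{ORS} requires about $32\mathsf w^2$ measurements. Corollary \ref{cor:gauss} requires about $2\mathsf w^2$ and controls all stationary points. In exchange, our iteration bound has a factor $n/n'$ that theirs does not.

\subsection{Finite Training Sets}
The restricted isometry condition passes to subsets. A regularizer built from clean samples therefore works for operators that were not seen in training.

\begin{corollary}\label{cor:sample}
Let $P$ be a probability measure on a compact set $\Sc_0$ that can be partitioned into $C$ Borel sets of diameter at most $\rho$. Build $r$ from the set $\Sc$ of $N$ independent samples of $P$, and let $x^\dagger$ be a further independent sample. With probability at least $1-C/N$, the following holds for all $\Phi$ with $\|\Phi\|\le\Lambda$ that satisfy $\mathrm{RI}(j,\kappa)$ on $\Sc_0$ with $\delta=(j+1-\kappa)/j>0$. If
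\[
\zeta:=\frac{\sqrt\kappa\,\rho+\|z-\Phi x^\dagger\|}{\sqrt\delta}\le\frac{\sqrt\eta}{4},
\]
then every stationary point $x$ of $F$ satisfies $\|x-x^\dagger\|\le\rho+11\zeta$.
\end{corollary}

\begin{proof}
Let $P_i$ be the masses of the cells. The cell of $x^\dagger$ contains no training sample with probability $\sum_iP_i(1-P_i)^N\le C/N$. Otherwise, take $s_*\in\Sc$ in this cell. Then $\|z-\Phi s_*\|\le\sqrt\delta\,\zeta$, and Theorem \ref{thm:main} applies. \qed
\end{proof}

\subsection{A Fixed Measurement Operator}
In \cite{ZYLC}, the regularizer is trained for a given operator. When $r$ may depend on $\Phi$, the restriction on the distortion disappears. What remains is a lower bound on $\Phi$ over differences of images, which any stable decoder needs \cite{BDPPG}.

\begin{corollary}\label{cor:fixed}
Suppose that $\|\Phi(s-s')\|\ge a\|s-s'\|$ for all $s,s'\in\Sc$, with $a>0$. Let $T=(\frac23\Phi^\top\Phi+\frac{a^2}{3}I)^{1/2}$. Let $g$ be the function \eqref{eq:g} for the set $T\Sc$ with $\Lambda^2=3/2$, and put $r(x)=g(Tx)$. If $z=\Phi s_*+e$ with $s_*\in\Sc$ and $32\|e\|^2\le\eta$, then every stationary point $x$ of $F$ satisfies
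\[
\|x-s_*\|\le27\|e\|/a .
\]
\end{corollary}

\begin{proof}
We have $\|\Phi h\|^2\le\frac32\|Th\|^2$ for all $h$, and $\|Th\|\le\|\Phi h\|$ for $h\in\Sc-\Sc$. Thus $\Phi T^{-1}$ has norm at most $\Lambda$ and satisfies $\mathrm{RI}(1,3/2)$ on $T\Sc$. The point $Tx$ is stationary for the corresponding problem. Theorem \ref{thm:main} with $\delta=1/2$ and $\zeta=\sqrt2\|e\|$ gives $\|T(x-s_*)\|\le11\sqrt2\|e\|$. Finally, $\|T^{-1}\|\le\sqrt3/a$ and $11\sqrt6<27$. \qed
\end{proof}

If $a$ is the largest constant for which the hypothesis holds, no decoder has worst-case noise amplification below $1/a$. Indeed, for the data $z=\Phi(s+s')/2$, its error is at least $\|s-s'\|/2$ for one of $s$ and $s'$, while the noise has norm $\|\Phi(s-s')\|/2$.

\section{Concluding Remarks}
\label{sec:conclusion}
For every compact set of images, we have constructed a regularizer under which the convergence guarantee of Res-GD becomes a recovery guarantee. The same regularizer works for all linear operators of norm at most $\Lambda$ that satisfy $\mathrm{RI}(j,\kappa)$ with $\kappa<j+1$. Above this threshold, there are sets on which no lower semicontinuous, coercive regularizer avoids spurious local minimizers for all such operators.

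The threshold is a worst case over sets. Particular sets may allow a larger $\kappa$, and we do not decide the case $\kappa=j+1$. Propositions \ref{prop:extremal} and \ref{prop:mmse} describe exact optimizers of training problems in function space. We have not shown that a small convolutional network represents them, and evaluating $p$ may be expensive for a general set. Identifying the image classes that admit an efficient network representation of such a regularizer is the natural next question.

\end{document}
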